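\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\Sub}{\operatorname{Sub}}

\begin{document}

\title{Constraint-Free Encodings of Neutral Labels\\ in Algebraic Model Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In weighted model counting, a multi-valued random variable can be replaced
by Boolean variables with adjusted probabilities and no constraints. Kimmig,
Van den Broeck and De Raedt asked when this is possible for labels from other
semirings. We answer the question for every commutative semiring and every
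finite label vector that sums to one, allowing any finite number of new
variables. The only obstructions come from homomorphisms into the two
semirings with two elements. For such vectors we also prove three lower
bounds. For every $k\ge2$, there is a finite semiring in which all $k$-valued
variables have Boolean encodings, while some $(k+1)$-valued variable cannot
even be encoded by $k$-valued ones. Over distributive lattices with $N$
generators, an encodable three-valued variable needs $2^{\Theta(N)}$ Boolean
variables in the worst case. For probabilities on three or more values,
nonnegative Boolean labels can be smooth functions on the whole probability
simplex, but not analytic ones.
\end{abstract}

\section{Introduction}

A standard route to exact probabilistic inference is to translate a model into
a weighted propositional theory and count its
models~\citep{Sang05,Chavira08}. Algebraic model counting (AMC), due to
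\citet{Kimmig12}, carries this method over to labels from any commutative
semiring. Its variables are Boolean, whereas applications often choose among
$n$ alternatives, such as the rules for a non-terminal of a grammar. One can
introduce an indicator for each alternative and require that exactly one of
them holds. For probabilities, this constraint is unnecessary: one tosses
suitably biased coins and lets the first success select the alternative.
\citet[Section~3.5]{Kimmig12} leave open when labels from other semirings can
be adapted so as to avoid the constraint.

We study this question for \emph{neutral} label vectors, whose entries sum to
one. Under this condition, a choice that a derivation does not mention leaves
the label of the derivation unchanged. We allow any finite number of new
variables and any way of decoding their values.

The first contribution is a necessary and sufficient condition for such an
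encoding to exist. It applies to each neutral vector over each commutative
semiring, and to new variables with any fixed number $k\ge2$ of values.
Homomorphisms into the Boolean semiring give one obstruction. For $k=2$,
homomorphisms into the field $\F$ give another. We prove that there are no
others, without assuming subtraction, division or cancellation. The second
contribution is a set of lower bounds. No bound on $k$ works for all
semirings, and when Boolean variables do suffice, no function of $n$ bounds
their number. Both statements already hold for finite semirings with
idempotent addition and multiplication. The third contribution concerns
ordinary probabilities, for which the usual labels are discontinuous at the
boundary of the probability simplex. For $n\ge3$, we show that nonnegative
labels can be made smooth on the whole simplex, but not analytic.

Section~\ref{sec:enc} defines encodings and relates them to earlier work.
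Section~\ref{sec:main} proves the characterization and the lower bounds, and
Section~\ref{sec:concl} lists what remains open.

\section{Constraint-Free Encodings}\label{sec:enc}

Throughout, $(\A,+,\cdot,0,1)$ is a commutative semiring. A positive integer
$N$ also denotes the sum of $N$ ones, and $[n]=\{1,\dots,n\}$. Given a label
for each value of each variable, the \emph{weight} of an assignment is the
product of the labels of its values. The algebraic model count of a theory is
the sum of the weights of its models.

\begin{definition}[Neutral Vector]
A vector $\va\in\A^n$ is \emph{neutral} if $a_1+\dots+a_n=1$. A \emph{coin} is
a neutral vector of length two.
\end{definition}

\begin{definition}[Encoding]
Let $k\ge2$. A \emph{$k$-encoding} of $\va\in\A^n$ with $m$ variables consists
of label vectors $\vu^1,\dots,\vu^m\in\A^k$ and a decoding map
$d:[k]^m\to[n]$ such that
\begin{equation}\label{eq:enc}
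a_j=\sum_{x\,:\,d(x)=j}\ \prod_{i=1}^m u^i_{x_i}
\qquad\text{for all } j\in[n].
\end{equation}
If one exists, $\va$ is \emph{$k$-encodable}.
\end{definition}

The encoding is free of constraints because $d$ is defined on all assignments.
If $\va$ is neutral, summing~\eqref{eq:enc} over $j$ shows that the sums of the
vectors $\vu^i$ have product one. Dividing each $\vu^i$ by its sum therefore
changes no weight. We may thus assume that \emph{all label vectors in an
encoding of a neutral vector are neutral}.

\begin{theorem}[Substitution]
Consider finitely many multi-valued variables with neutral label vectors. The
following are equivalent.
\begin{enumerate}
\item Every label vector is $2$-encodable.
\item The atoms $X=1,\dots,X=n$ of each variable $X$ can be replaced by
mutually exclusive and exhaustive formulas over labeled Boolean variables so
that the count of every theory is preserved.
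\end{enumerate}
\end{theorem}
\begin{proof}
Given encodings on disjoint sets of variables, replace $X=j$ by a formula for
$d(x)=j$. By distributivity, the Boolean assignments that decode to a given
model have the weight of that model as their total weight. Conversely, the
theory $X=j$ has count $a_j$, so the formulas for $X$ define an encoding.
\end{proof}

For probabilities, the \emph{chain encoding} gives the $j$th coin success
probability $a_j/(a_j+\dots+a_n)$ and decodes to the first
success~\citep{Sang05}. Over the polynomial ring used for sensitivity
analysis, this fails for $(x,y,1-x-y)$ in every order, because the quotients
are not polynomials. Yet three Boolean variables suffice:
\[
(x,y,1-x-y)=\tfrac12\,(2x,\,0,\,1-2x)+\tfrac12\,(0,\,2y,\,1-2y).
\]
A lower bound must therefore consider all decoding maps.
Table~\ref{tab:ex} lists further examples.

\begin{table}
\centering
\begin{tabular}{|l|l|c|}
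\hline
semiring & neutral vector & least $k$\\\hline\hline
$\mathbb{R}_{\ge0}$ & any & $2$\\
$\mathbb{R}[x,y]$ & any & $2$\\
$\mathbb{Z}$ & $(1,1,-1)$ & $3$\\
$\mathbb{N}[1/3]$ & $(1/3,1/3,1/3)$ & $3$\\
subgraphs of a finite triangle-free graph & any & $2$\\
subgraphs of a triangle & the three edges & $3$\\
polynomials nonnegative on the simplex & $(x_1,\dots,x_n)$, $n\ge2$ & $n$\\
\hline
\end{tabular}
\caption{The least $k\ge2$ for which a $k$-encoding exists. All entries follow
from Section~\ref{sec:main}.}\label{tab:ex}
\end{table}

Two earlier results are closest to ours. In universal algebra, neutral vectors
over a ring are the affine operations on its modules. \citet{Isbell78} show
that these are always generated by ternary operations, and are generated by
binary ones exactly if the ring has no homomorphism onto $\F$. Our parity
condition is theirs, applied to a single vector. In distributed inference,
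\citet{Acharya20} show that a sample from an unknown distribution on $n$ values
cannot be simulated perfectly from finitely many messages, each computed from
its own sample and taking fewer than $n$ values. They also give a simulation
that may abort. Their labels are nonnegative linear functions of the
distribution. Our Boolean condition abstracts the pigeonhole principle behind
their impossibility result, and their aborting protocol is one step of our
construction. We know of no earlier characterization for general commutative
semirings.

\section{Encodability using Two-Element Semirings}\label{sec:main}

Let $\A_0$ be the subsemiring of $\A$ generated by the entries of neutral
vectors. It contains all labels needed to encode neutral vectors, so
\emph{we work in $\A_0$ from now on}. Write $x\le y$ if $x+z=y$ for some
$z\in\A_0$, and $x\preceq y$ if $x\le Ny$ for some positive integer $N$. Both
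relations are preorders compatible with sums and products. The entries of
neutral vectors are the elements $p\le1$. These are closed under products, so
every $x\in\A_0$ is a sum of such elements and satisfies $x\preceq1$.

\begin{definition}[Boolean Point, Separation]
A \emph{Boolean point} is a semiring homomorphism from $\A_0$ to
$(\{\mathit{false},\mathit{true}\},\vee,\wedge)$. A neutral vector
\emph{separates} a set $H$ of Boolean points if each of its entries is false at
some point of $H$.
\end{definition}

\begin{definition}[Boolean and Parity Conditions]
For a neutral vector $\va$, we consider the following conditions.
\begin{description}
\item[(B$_k$)] Every set of Boolean points separated by $\va$ is also separated
by some neutral vector of length $k$.
\item[(P)] Every homomorphism $\A_0\to\F$ sends exactly one entry of $\va$
to~$1$.
\end{description}
\end{definition}

Sections~\ref{sec:nec} to~\ref{sec:exact} establish the classification in
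Table~\ref{tab:class}.

\begin{table}
\centering
\begin{tabular}{c||c|c|c}
 & $k=2$, (P) holds & $k=2$, (P) fails & $k\ge3$\\\hline\hline
(B$_k$) holds & yes (Th.~\ref{th:main}) & no (Th.~\ref{th:nec}) &
yes (Th.~\ref{th:main})\\\hline
(B$_k$) fails & no (Th.~\ref{th:nec}) & no (Th.~\ref{th:nec}) &
no (Th.~\ref{th:nec})
\end{tabular}
\caption{Existence of a $k$-encoding for a neutral vector.}\label{tab:class}
\end{table}

\subsection{Obstructions to Encoding}\label{sec:nec}

Consider the subgraphs of a triangle under union and intersection, and let
$a_j$ be the edge opposite vertex $j$, together with its endpoints. Whenever
two subgraphs cover the triangle, one of them contains two edges and hence all
three vertices. Selecting that subgraph for every coin gives an assignment
whose weight contains all three vertices. It cannot be decoded to any $j$. The
same reasoning applies in general.

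\begin{theorem}[Necessity]\label{th:nec}
If a neutral vector $\va$ separates $H$, then in every $k$-encoding of $\va$ the
label vector of some variable separates $H$. In particular, $k$-encodable
neutral vectors satisfy \textup{(B$_k$)}. For $k=2$, they also satisfy
\textup{(P)}.
\end{theorem}
\begin{proof}
Suppose that each variable has a label that is true throughout $H$. The
assignment selecting these labels has a weight that is true throughout $H$. If
it decodes to $j$, then $a_j$ is true throughout $H$ by~\eqref{eq:enc}, so
$\va$ does not separate $H$.

A homomorphism to $\F$ sends every coin to $(1,0)$ or $(0,1)$. For $k=2$, it
thus sends the weight of exactly one assignment to $1$, which gives (P).
\end{proof}

\subsection{Approximate Encodings}

Both conditions say that certain homomorphisms do not exist. We now turn them
into finite algebraic data. The Boolean condition yields an encoding whose
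entries are bounded by multiples of the desired ones. The proof combines
compactness with the standard construction of a prime ideal that avoids a
multiplicative set.

\begin{lemma}[Domination]\label{lem:dom}
If a neutral vector $\va$ satisfies \textup{(B$_k$)}, there is a $k$-encodable
neutral vector $\vb$ with $b_j\preceq a_j^2$ for all $j$.
\end{lemma}
\begin{proof}
For every neutral vector of length $k$, take countably many variables with that
label vector. Call an assignment to finitely many variables \emph{settled} if
its weight is $\preceq a_j^2$ for some $j$. If all assignments to some finite
set of variables are settled, decoding each to such a $j$ gives $\vb$.

Suppose there is no such set. Extensions of settled assignments are settled,
as labels are $\le1$. By compactness, some assignment to all variables has no
settled finite restriction. From each neutral vector of length $k$, pick an
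entry that this assignment selects infinitely often. Let $S$ be the set of
finite products of picked entries, including $1$. Each $s\in S$ is the weight
of a finite restriction, so $s\not\preceq a_j^2$ for all $j$.

Fix $j$. Consider the subsets of $\A_0$ that contain $a_j^2$, are closed under
sums, are downward closed under $\le$, and avoid $S$. The set
$\{x:x\preceq a_j^2\}$ is one of them, and Zorn's lemma gives a maximal one,
$P$. As all elements are $\preceq1$, we have $\A_0P\subseteq P$. If
$x,x'\notin P$, maximality gives $s\preceq x+p$ and $s'\preceq x'+p'$ for some
$s,s'\in S$ and $p,p'\in P$. Then $ss'\preceq xx'+p''$ with $p''\in P$, and so
$xx'\notin P$. Hence the map $h_j$ that is false exactly on $P$ is a Boolean
point. It makes $a_j$ false and all of $S$ true.

Thus $\va$ separates $\{h_1,\dots,h_n\}$, while no neutral vector of length $k$
does. This contradicts (B$_k$).
\end{proof}

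Let $R$ be the ring of formal differences of elements of $\A_0$. Two elements
$x,y\in\A_0$ have the same image in $R$ iff $x+w=y+w$ for some $w\in\A_0$. We
use the same symbol for an element and its image.

\begin{definition}[Cross Product]
A \emph{cross product} is an element $u_iu_j$ with $i\ne j$, where $\vu$ is a
neutral vector of length $k$. Let $I_k$ be the ideal of $R$ generated by the
cross products.
\end{definition}

Every $p\le1$ satisfies $p^2\equiv p$ modulo $I_k$, since coins can be padded
with zeros to length $k$.

\begin{lemma}[Orthogonality]\label{lem:orth}
Let $\va$ be neutral. If $k\ge3$, or if $k=2$ and $\va$ satisfies \textup{(P)},
then $a_ia_j\in I_k$ for all $i\ne j$.
\end{lemma}
\begin{proof}
For $k\ge3$, adding up the other entries of $\va$ shows that $a_ia_j$ is a
cross product. Let $k=2$ and suppose $a_ia_j\notin I_2$. Then $a_ia_j$ is a
nonzero idempotent of $R/I_2$, so it lies outside some prime ideal. In the
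quotient domain, every $p\le1$ becomes $0$ or $1$, and both $a_i$ and $a_j$
become $1$. As $a_i+a_j\le1$, we get $1+1=0$ there. The domain is generated by
$0$ and $1$, so it is $\F$. This contradicts (P).
\end{proof}

\subsection{Exact Encodings}\label{sec:exact}

In this section, $k$ is fixed and \emph{encodable} means neutral and
$k$-encodable. Two operations preserve encodability. We can \emph{merge}
entries into their sum by changing the decoding map. We can also \emph{split}
an entry $w$ into $wu_1,\dots,wu_r$ for an encodable vector $\vu$, by encoding
$\vu$ on fresh variables.

\begin{definition}[Large Element]
An element $x$ is \emph{large} if $1\preceq x$.
\end{definition}

Products of large elements are large, and so is every element above a large
one. The next lemma stands in for limits and for cancellation.

\begin{lemma}[Large Complements]\label{lem:large}
Let $z+\bar z=1$ with $\bar z$ large.
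\begin{enumerate}
\item[(a)] For every positive integer $M$ and every large $u$, we have
$Mz^K\le u$ for all but finitely many $K$.
\item[(b)] If $y$ is large and $z+y=1$, then $y=\bar z$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose $N$ with $1\le N\bar zu$. Expanding $(z+\bar z)^K=1$ gives
$Kz^{K-1}\bar z\le1$. For $K\ge MN$, we obtain
$Mz^K\le MNz^{K-1}\bar zu\le u$.

(b) Put $Q=y\bar z(1+z+\dots+z^{K-1})$. Iterating $y=y\bar z+yz$ and
$\bar z=y\bar z+\bar zz$ gives $y=Q+yz^K$ and $\bar z=Q+\bar zz^K$. By (a), we
can choose $K\ge1$ with $z^{K+1}\le y\bar z$, so that $Q=r+z^{K+1}$ for some
$r$. Then both $y$ and $\bar z$ equal $r+z^K$.
\end{proof}

We first encode vectors that have a large entry. Rejection sampling approaches
such a vector but in general never reaches it. We therefore reserve some
outcomes in advance and use them to remove the final error. Reserved outcomes
of equal weight come from the device of \citet{vonNeumann51}: in two
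independent trials, the results $(i,j)$ and $(j,i)$ have the same weight.

\begin{lemma}[Exact Correction]\label{lem:corr}
Let $(c_1,\dots,c_n,\delta)$ be neutral, with $\delta$ large and $c_j\in I_k$
for all $j$. Then this vector is encodable.
\end{lemma}
\begin{proof}
Put $C=c_1+\dots+c_n$. Choose cross products $v_1,\dots,v_L$, with $L\ge1$,
such that the ideal $V=(v_1,\dots,v_L)$ of $R$ contains all $c_j$.

\medskip\noindent\emph{1. Reserving outcomes.}
Two copies of the vector $\vu$ that defines $v_i$ encode a vector
$(v_i,v_i,r_i)$ with $r_i\ge u_1^2+\dots+u_k^2$. Every monomial of
$(u_1+\dots+u_k)^{k+1}=1$ has a repeated factor, so $r_i$ is large. From
$v_i+(v_i+r_i)=1$ we get
\[
\delta=\sum_{i=1}^Lv_i\omega_i+\omega_{L+1},
\qquad\text{where }\omega_i=\delta\prod_{l<i}(v_l+r_l)\text{ is large.}
\]
By Lemma~\ref{lem:large}(a), we can fix $e\ge1$ with $2^e\ge n$ and
$nv_i^{e-1}\le\omega_i$ for all $i\in[L]$.

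Among the outcomes of $e$ copies of $(v_i,v_i,r_i)$, there are $2^e$ of weight
$v_i^e$ and another one of weight $r_i^e$. We can therefore encode a vector
with $n$ entries $v_i^e$ and one large entry $s_i$. Start with this vector for
$i=1$, and repeatedly split the last entry by the vector for the next $i$. The
result has $n$ \emph{reserved} entries $\gamma_i$ for each $i$, and a large
last entry $\sigma$, where
\[
\gamma_i=v_i^es_1\cdots s_{i-1},\qquad \sigma=s_1\cdots s_L.
\]
Put $g=\gamma_1+\dots+\gamma_L$, so that $ng+\sigma=1$. Since
$ng\le\sum_iv_i\omega_i$, we can write $\delta=ng+\delta'$ with
$\delta'\ge\omega_{L+1}$ large. Now $ng+(\delta'+C)=1$, and
Lemma~\ref{lem:large}(b) gives $\sigma=\delta'+C$.

In $R$ we have $s_i=1-nv_i^e$. Induction on $i$ shows that
$(\gamma_1,\dots,\gamma_i)=(v_1^e,\dots,v_i^e)$ as ideals. With $J=eL$, it
follows that
\begin{equation}\label{eq:ideal}
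V^J\subseteq(\gamma_1,\dots,\gamma_L).
\end{equation}

\medskip\noindent\emph{2. Rejection sampling.}
Let $\bar c_j=\delta+\sum_{i\ne j}c_i$ and $\kappa=\bar c_1\cdots\bar c_n$.
Then $\kappa$ is large, and $\kappa+\bar\kappa=1$ for some $\bar\kappa$. For a
coin $(\eta,\lambda)$, consider the following round, adapted from
\citet{Acharya20}. Toss all coins $(c_j,\bar c_j)$. If only the $j$th shows its
first side, toss a fresh copy of it and the coin $(\eta,\lambda)$, and output
$j$ if they show $\bar c_j$ and $\eta$. In all other cases, reject. This encodes
\begin{equation}\label{eq:round}
(\eta\kappa c_1,\dots,\eta\kappa c_n,\ r)
\end{equation}
for some $r\ge\kappa$, because the round rejects when all $n$ coins show their
second side. In particular, $r$ is large.

We construct coins $(\eta_t,\lambda_t)$ for $t\ge0$ such that the vector
\begin{equation}\label{eq:state}
(\text{reserved entries},\ \lambda_tc_1,\dots,\lambda_tc_n,\ \rho_t),
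\qquad\rho_t=\delta'+\eta_tC,
\end{equation}
is encodable. Step~1 does this for $(\eta_0,\lambda_0)=(1,0)$. Given
$(\eta_t,\lambda_t)$, define
\[
\zeta_t=\bar\kappa+\kappa(ng+\lambda_tC),\qquad
\eta_{t+1}=\eta_t\zeta_t,\qquad
\lambda_{t+1}=\lambda_t+\eta_t\kappa\rho_t.
\]
As $\zeta_t+\kappa\rho_t=1$, the pair $(\eta_{t+1},\lambda_{t+1})$ is a coin.
Split $\rho_t$ by~\eqref{eq:round} with $\eta=\eta_t$, and merge the entries for
each $j$ to obtain $\lambda_{t+1}c_j$. The new last entry $\rho_tr$ is large.
Both it and the large element $\rho_{t+1}$ sum to one with
$ng+\lambda_{t+1}C$, so they are equal by Lemma~\ref{lem:large}(b). This
proves~\eqref{eq:state} for $t+1$.

\medskip\noindent\emph{3. Bounding the error.}
The ideal $V$ contains $g$, $C$ and $\bar\kappa=1-\prod_j(1-c_j)$, and hence
every $\zeta_t$. Thus $\eta_J\in V^J$. By~\eqref{eq:ideal}, there are
$x_i,y_i,w\in\A_0$ such that, in $\A_0$,
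\begin{equation}\label{eq:cert}
w+\sum_i\gamma_ix_i=w+\eta_J+\sum_i\gamma_iy_i.
\end{equation}
Fix a positive integer $M$ with $w\le M$, $x_i\le M$ and $y_i\le M\kappa\delta'$
for all $i$. Every $\zeta_t$ is at most $\zeta=\bar\kappa+\kappa(ng+C)$, and
$\zeta+\kappa\delta'=1$. By Lemma~\ref{lem:large}(a), we can therefore fix
$K>J$ such that $\theta=\zeta_J\cdots\zeta_{K-1}$ satisfies
\begin{equation}\label{eq:small}
2M\theta\le\kappa\delta'\sigma\le1.
\end{equation}
Note that $\eta_K=\theta\eta_J$ and
$\lambda_K\ge\lambda_1\ge\kappa\delta'$.

\medskip\noindent\emph{4. Removing the error.}
As $y_i\le M\lambda_K$, we can write $M\lambda_K=y_i+z_i$, and then $z_i\le M$.
By~\eqref{eq:small}, the elements $p_i=\theta(x_i+z_i)$ are $\le1$. Moreover,
$M\theta g\le ng$, so there is a coin $(f,M\theta g)$ with $f\ge\sigma$.

Take the vector~\eqref{eq:state} for $t=K$. Split each $\lambda_Kc_j$ by the
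coin $(f,M\theta g)$ and assign the first part to $j$. For each $i$, split the
$j$th reserved copy of $\gamma_i$ by a coin with first side $p_ic_j$, and again
assign the first part to $j$. Merge everything else into $\rho_K$. This encodes
$(\mu c_1,\dots,\mu c_n,\delta'')$, where $\delta''$ is large and
\[
\mu=\lambda_Kf+\theta\sum_i\gamma_ix_i+\theta\sum_i\gamma_iz_i.
\]
By~\eqref{eq:small}, $\theta w\le\kappa\delta'\sigma\le\lambda_Kf$. The first
term of $\mu$ thus has $\theta w$ as a summand, which lets us
apply~\eqref{eq:cert}, multiplied by $\theta$, without cancelling:
\begin{align*}
\mu&=\lambda_Kf+\theta\eta_J+\theta\sum_i\gamma_i(y_i+z_i)\\
&=\lambda_K(f+M\theta g)+\eta_K=1.
\end{align*}
Finally, $C+\delta''=1=C+\delta$, so $\delta''=\delta$ by
Lemma~\ref{lem:large}(b).
\end{proof}

A general neutral vector need not have a large entry. We create one by setting
aside a multiple of the approximate encoding.

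\begin{theorem}[Characterization]\label{th:main}
Let $\va$ be a neutral vector over a commutative semiring. It is $2$-encodable
iff it satisfies \textup{(B$_2$)} and \textup{(P)}. For $k\ge3$, it is
$k$-encodable iff it satisfies \textup{(B$_k$)}.
\end{theorem}
\begin{proof}
Necessity is Theorem~\ref{th:nec}. For sufficiency, take $\vb$ from
Lemma~\ref{lem:dom}. Put $\bar a_j=\sum_{i\ne j}a_i$ and
$q_j=\bar a_j+a_j\bar a_j$. Toss the coins $(a_j^2,q_j)$ and output the first
$j$ whose coin shows its first side. If there is none, use $\vb$. This encodes
the vector $\vb'$ with
\[
b'_j=a_j^2\prod_{i<j}q_i+b_j\prod_{i=1}^nq_i.
\]
Fix a positive integer $N$ with $b'_j\le Na_j^2$ for all $j$. Modulo $I_k$, the
$a_j$ are idempotents that sum to one, and their pairwise products vanish by
Lemma~\ref{lem:orth}. As $q_j\equiv1-a_j$, we get $b'_j\equiv a_j$.

Let $\delta=\prod_j(a_j^2+\bar a_j^N)$. Each factor is $\le1$ and congruent to
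$1$. Each factor is also large, because every monomial of
$(a_j+\bar a_j)^{N+1}=1$ is $\le a_j^2$ or $\le\bar a_j^N$. Using $b'_j\le1$
and $Na_j\bar a_j^{N-1}\le1$, we obtain
\[
\delta b'_j\le(a_j^2+\bar a_j^N)\,b'_j\le a_j^2+Na_j^2\bar a_j^N
\le a_j^2+a_j\bar a_j=a_j.
\]
Write $a_j=c_j+\delta b'_j$. Summing over $j$ shows that
$(c_1,\dots,c_n,\delta)$ is neutral, and the congruences show that
$c_j\in I_k$. By Lemma~\ref{lem:corr}, this vector is encodable. Splitting
$\delta$ by $\vb'$ and merging gives $\va$.
\end{proof}

\subsection{Lower Bounds for Idempotent Semirings}

Idempotent operators make the circuit requirements of \citet{Kimmig12} weaker.
We now show that they do not guarantee the existence of encodings, and do not
keep encodings small.

\begin{definition}[Subhypergraph Semiring]
Let $G$ be a nonempty finite hypergraph in which every vertex lies in an edge.
The semiring $\Sub(G)$ consists of all sets of vertices and edges that contain,
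with each edge, all its vertices. Addition is union and multiplication is
intersection. For a vertex or edge $w$, let $\langle w\rangle$ be the smallest
element containing $w$.
\end{definition}

\begin{theorem}[Arity Hierarchy]\label{th:hyper}
Let $k\ge2$.
\begin{enumerate}
\item[(a)] All neutral vectors over $\Sub(G)$ are $k$-encodable iff every
vertex set that lies in no edge has a subset of at most $k$ vertices that lies
in no edge. For a graph and $k=2$, this means that $G$ is triangle-free.
\item[(b)] There is a finite distributive lattice over which every neutral
vector of length at most $k$ is $2$-encodable, but some neutral vector of length
$k+1$ is not $k$-encodable.
\end{enumerate}
\end{theorem}
\begin{proof}
In $\Sub(G)$ all elements are $\le1$. As $1+1=1$, there is no homomorphism to
$\F$, so (P) always holds. Each Boolean point has a smallest true element.
This element is a union of sets $\langle w\rangle$, and so equals one of them.
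The Boolean points are therefore the membership tests for vertices and edges,
and we identify them with these.

Call a set $H$ of points \emph{separable} if some neutral vector separates it.
This holds iff $H$ lies in no $\langle w\rangle$. Indeed, every neutral vector
has an entry containing $\langle w\rangle$, and the sets $\langle w\rangle$
themselves form a neutral vector. Furthermore, $H$ is separated by a vector of
length $k$ iff it has a separable subset of size at most $k$. In one direction,
pick a falsifying point for each entry. In the other, merge entries according
to a falsifying point and pad with zeros. Finally, a separable set that
contains an edge $w$ also contains a point outside $\langle w\rangle$, and
these two points form a separable pair. Only sets of vertices can thus violate
(B$_k$), and (a) follows from Theorem~\ref{th:main}.

For (b), let $G$ have vertices $[k+1]$ and edges $w_j=[k+1]\setminus\{j\}$. Its
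only separable set of vertices is $[k+1]$. The vector
$(\langle w_1\rangle,\dots,\langle w_{k+1}\rangle)$ separates this set and so
violates (B$_k$). A set separated by a shorter vector has a separable subset of
size at most $k$. That subset contains an edge and hence a separable pair, so
shorter vectors satisfy (B$_2$).
\end{proof}

The chain encoding uses $n-1$ variables. Over other semirings, the cost can be
far higher even for $n=3$.

\begin{theorem}[Number of Variables]\label{th:size}
Over a bounded distributive lattice with $N$ generators, every $2$-encodable
neutral vector of length $n$ has a $2$-encoding with at most $4^N+n$ variables.
There are such lattices over which all neutral vectors are $2$-encodable, but
one of length three requires $2^{\Omega(N)}$ variables.
\end{theorem}
\begin{proof}
\emph{Upper bound.} There are at most $2^N$ Boolean points. For each pair of
points that some coin separates, take one variable labeled by such a coin. Let
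$w$ be the weight of an assignment, and $H$ the set of points at which $w$ is
true. All selected labels are true throughout $H$, so no pair in $H$ is
separated by a coin. Hence no coin separates $H$. By (B$_2$), some $a_j$ is true
throughout $H$, which in a distributive lattice means $w\le a_j$. Decoding
accordingly encodes a neutral vector $\vb$ with $b_j\le a_j$. Now add the coins
$(a_j,1)$, output the first $j$ whose coin shows its first side, and use $\vb$
if there is none. The total weight of $j$ is $a_j+b_j=a_j$.

\emph{Lower bound.} Let $G$ have vertices $x_i,y_i,z_i$ for $i\in[t]$, edges
$x_iz_i$ and $y_iz_i$ for all $i$, and edges $x_iy_j$ for all $i\ne j$. It is
triangle-free, so all neutral vectors over $\Sub(G)$ are $2$-encodable. Obtain
$a_1$, $a_2$ and $a_3$ from $G$ by deleting all $x$-vertices, all $y$-vertices
and all $z$-vertices, respectively. The vector $\va$ is neutral and separates
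each triple $\{x_i,y_i,z_i\}$. By Theorem~\ref{th:nec}, any $2$-encoding has,
for each $i$, a coin that separates this triple.

A side of this coin containing the edge $x_iz_i$ must omit $y_i$, and a side
containing $y_iz_i$ must omit $x_i$. So one side omits $x_i$ and the other omits
$y_i$. If one coin served three indices, there would be two of them, $i\ne j$,
for which the same side omits $x_i$ and $x_j$. The other side would omit $y_j$,
and the edge $x_iy_j$ would be in neither side. Hence at least $t/2$ variables
are required.

It remains to count generators. For vertices $u,v$, possibly equal, and a
vertex $w\notin\{u,v\}$, a uniformly random vertex set contains $u,v$ and omits
$w$ with probability at least $1/8$. If $N>24\ln(3t)$, a union bound gives $N$
vertex sets that handle all such triples. Intersections of the induced
subgraphs then yield every $\langle u\rangle$ and every $\langle uv\rangle$, so
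these $N$ subgraphs generate $\Sub(G)$. We can thus take $t=2^{\Omega(N)}$.
\end{proof}

\subsection{Encodings for Varying Probabilities}

In parameter learning, the theory is fixed while the probabilities change. Let
$\Delta$ be the closed simplex of probability vectors $(x_1,\dots,x_n)$.

\begin{definition}[Uniform Encoding]
A \emph{uniform $k$-encoding} consists of a fixed decoding map and labels given
by functions $\Delta\to\mathbb{R}_{\ge0}$ that, at each $x\in\Delta$, form a
$k$-encoding of $x$.
\end{definition}

This is an encoding of the vector of coordinate functions over a semiring of
nonnegative functions, so the characterization applies.

\begin{theorem}[Smooth and Analytic Labels]\label{th:smooth}
For every $n$, there is a uniform $2$-encoding with infinitely differentiable
labels. If $n>k\ge2$, no uniform $k$-encoding has labels that are continuous on
$\Delta$ and real analytic on the relative interior of each facet. In
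particular, the labels cannot all be polynomials.
\end{theorem}
\begin{proof}
Consider the semiring of smooth nonnegative functions on $\Delta$. Its elements
are bounded, so $\A_0=\A$. The coin $(1/2,1/2)$ rules out homomorphisms to
$\F$. Choose a smooth $\varphi:\mathbb{R}\to[0,1]$ that is $0$ below $1/(2n)$
and $1$ from $1/n$ on. At each point of $\Delta$, some $\varphi(x_j)$ equals
$1$. The functions $b_j=\varphi(x_j)\prod_{i<j}(1-\varphi(x_i))$ therefore form
a neutral vector, which has a chain encoding. As $b_j\le2nx_j$, every set of
Boolean points separated by $(x_1,\dots,x_n)$ is separated by $\vb$, and hence
by a coin. Theorem~\ref{th:main} gives the first claim.

For the second claim, consider the semiring of nonnegative functions with the
stated regularity. Let $h_j$ be true on those that do not vanish identically on
the facet $x_j=0$. It preserves sums by nonnegativity, and products by
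continuity and the identity theorem. The coordinate functions separate
$\{h_1,\dots,h_n\}$. If a neutral vector of length $k$ did so, each of its
entries would vanish on a facet. Any $k<n$ facets share a point, at which these
entries would sum to zero. So (B$_k$) fails.
\end{proof}

\subsection{Discussion}

We relate the characterization to rings, to the usual AMC tasks, and to labels
that are not neutral.

First, a ring has $\A_0=\A$ and no Boolean points, since $1+(-1)=0$. If it has a
homomorphism to $\F$, then $(1,1,-1)$ violates (P). For commutative rings,
Theorem~\ref{th:main} thus recovers the result of \citet{Isbell78}.
Theorem~\ref{th:hyper} shows that their bound of three on the arity has no
counterpart for semirings.

Second, all neutral vectors are $2$-encodable for each task named in Theorem~1
of \citet{Kimmig12}. For \textbf{\#SAT}, they are unit vectors. For the other
tasks, $1+1$ is invertible, which gives (P). Except in the case of \texttt{OBDD}
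construction, every neutral vector has a large entry and so separates no set
at all. In that remaining case the semiring is a Boolean algebra. If no coin
$(a_j,\neg a_j)$ separates $H$, then each $a_j$ is constant on $H$, and $\va$
does not separate $H$ either.

Third, let $\va\in\A^n$ have an arbitrary sum $s$. Some multiple $s^e\va$ with
$e\ge0$ is $k$-encodable over $\A$ iff the neutral vector $\va/s$ is
$k$-encodable over the localization $\A[1/s]$. To see this, note that an extra
variable with labels $(c,0,\dots,0)$ multiplies all counts by $c$. In one
direction, it divides by $s^{e+1}$. In the other, we clear denominators in the
labels and then multiply by a power of $s$ high enough for~\eqref{eq:enc} to
hold in $\A$. Theorem~\ref{th:main} therefore also characterizes encodability
of arbitrary vectors up to a power of their sum.

\section{Conclusions and Future Work}\label{sec:concl}

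We have determined which neutral label vectors over a commutative semiring can
be encoded without constraints by finitely many Boolean or $k$-valued
variables. The answer depends only on homomorphisms from $\A_0$ to the Boolean
semiring and to $\F$. The technique used for probabilities extends to many
semirings without division. It can nevertheless fail for every fixed arity, and
it can require a number of variables exponential in the number of generators of
the semiring.

We have not characterized exact encodings of vectors whose sum is not
invertible. These involve factorization: over $\mathbb{N}$, a vector with three
nonzero entries and a prime sum has no $2$-encoding, because all label vectors
but one would have sum one. Our general construction also gives no bound on the
number of variables or on the circuit size of the decoding map. Finding
semirings beyond the familiar ones in which both are polynomial would be useful
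for knowledge compilation.

\end{document}
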